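# Learning optimal Bayesian network structures when a few tables are fine-tuned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy equivalence search (GES) finds the best Bayesian network (BN) structure in the large-sample limit if the data come from a faithful distribution. Without faithfulness the task is NP-hard. We determine its complexity between these extremes for strictly positive discrete networks whose degrees and numbers of states are bounded by constants. Let all $n$ conditional probability tables be generic except for $r$ of them, which an adversary may choose after seeing the others. The main result is a deterministic algorithm which, given $r$ and a conditional independence oracle, lists all BN structures of least dimension containing the distribution in time $2^{O(r)}n^{O(1)}$. Hence, with probability tending to one as the sample grows, it yields the global maximum of the BIC criterion over all BN structures.

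The second result is that, under the exponential time hypothesis, $2^{O(r)}$ cannot be replaced by $2^{o(r)}$, even for degree eight and three states. We also give an example with $r=1$ in which GES misses the optimum by a number of parameters linear in $n$.

*Keywords:* Learning Bayesian networks; Faithfulness; Standard imset; GES algorithm; Fixed-parameter tractability

## 1. Introduction

This paper concerns the search for a Bayesian network (BN) structure maximizing the Bayesian information criterion (BIC). Dynamic programming [20] always finds one, but takes time exponential in the number $n$ of variables. The GES algorithm [1] is much faster in practice, but its asymptotic optimality requires the data to come from a distribution *faithful* to (= perfectly Markovian for) some acyclic directed graph.

Studený, Vomlel and Hemmecke [23] argued that this assumption cannot be ensured for real data, and gave a three-variable example in which GES fails. They showed that a search along all edges of the standard imset polytope cannot get stuck, and hoped to derive a tractable exact method from this. For arbitrary distributions there is an obstacle: learning is NP-hard even in the large-sample limit [2]. The question left open is what it costs to remain exact when faithfulness fails *to a limited extent*.

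We measure that extent as follows. Faithfulness is usually defended by the fact that randomly chosen tables give a faithful distribution [15]. We let an adversary inspect the random tables and replace any $r$ of them by arbitrary strictly positive ones. The adversary may insert noisy parity gates or cancel the effects of long paths. One such table can change exponentially many independence statements, and the learner is not told which tables were replaced.

The main result is that, for strictly positive networks with bounded degrees and bounded sample spaces, all asymptotically optimal structures can be found with a conditional independence oracle in time $2^{O(r)}n^{O(1)}$. The optimum is taken over *all* acyclic directed graphs, and the network may have linear treewidth. The time is polynomial for $r=O(\log n)$ and single-exponential for $r=n$. Under the exponential time hypothesis, its dependence on $r$ is optimal up to the constant in the exponent. Like the theorem on GES, this is a large-sample result; we do not bound the sample length.

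Earlier work treats violations of faithfulness differently.

- Under the composition property, GES returns an inclusion-optimal structure [3], which need not have the least dimension. Searches along further edges of the polytope were studied in [13].
- The conservative PC algorithm [18] reports certain violations, but assumes adjacency-faithfulness.
- The sparsest permutation method [19] and exact search within an estimated superstructure [16] need weaker assumptions, but have no subexponential time bound.
- The parameterized algorithms in [17,5] require a tree-like superstructure.
- Harviainen, Parviainen and Sharma [6] allow $k$ wrong oracle answers for a faithful distribution, and obtain time $n^{2k+O(1)}2^{n(k+O(1))}$.

We know of no earlier algorithm whose exponential cost is confined to the number of unfaithful tables.

The proof has three ingredients. A count of transcendence degrees shows that every optimal graph has only $O(r)$ defective nodes. Guessing them would cost $n^{O(r)}$, and some may be invisible to local tests. The second ingredient is a graphical lemma that reduces every global orientation conflict to a bounded number of places. The third is an identity for standard imsets that locates the remaining errors. We borrow local separating sets from the PC algorithm [21], orientation rules from Meek [14], and the idea of branching on obstructions from chordal completion [10]. The lower bound uses a simplified form of the gadget in [2].

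The limits of the result are discussed in the Conclusions.

## 2. Basic concepts

### 2.1. Bayesian network structures

Let $N$ be a set of $n$ variables with sample spaces $\mathsf X_i$, where $2\le|\mathsf X_i|\le q$ and $0,1\in\mathsf X_i$. Throughout, $P$ is a *strictly positive* distribution over $N$ with density $p$, and $p_S$ is its marginal density for $S\subseteq N$.

An acyclic directed graph $F$ over $N$ *fits* $P$ if $p=\prod_i\theta_i$, where $\theta_i=p(x_i\mid x_{pa_F(i)})$ is the *table* of $i$. Equivalently, in a topological order $\prec$, each node is independent of its other predecessors given its parents [12]. In that case,

$$a\perp\!\!\!\perp b\mid pa_F(b)\quad\text{whenever } a\prec b \text{ are non-adjacent in } F.\tag{1}$$

The words *later* and *last* refer to $\prec$. The entries of $\theta_i$ with $x_i\neq0$ are *free*, and $\dim F$ is the total number of free entries. A fitting graph is *minimal* if none of its proper subgraphs fits $P$, and *optimal* if it has the least dimension among fitting graphs.

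The BIC criterion is consistent [7,1]. That is, for a random database from $P$ whose length tends to infinity, the following holds with probability tending to one: BIC prefers fitting graphs to non-fitting ones, and of two fitting graphs of different dimensions it prefers the smaller. In particular, all its maximizers are then optimal.

The *Markov network* $U$ of $P$ joins $a$ and $b$ unless $a\perp\!\!\!\perp b\mid N\setminus\{a,b\}$. It is contained in the moral graph of every fitting graph. By positivity, each node is independent of its non-neighbors in $U$ given its neighbors [12].

### 2.2. Imsets

With $\delta_S$ the indicator vector of $S\subseteq N$, the *standard imset* of $F$ is

$$u_F=\delta_N-\delta_\emptyset+\sum_{i\in N}\big(\delta_{pa_F(i)}-\delta_{\{i\}\cup pa_F(i)}\big).$$

Two graphs are equivalent (= define the same BN structure) iff their standard imsets coincide. Up to a constant, $\mathrm{BIC}(F,D)=-\langle t_D,u_F\rangle$, where the *data vector* $t_D$ depends only on the database $D$ [22].

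The *characteristic imset* [8] is $c_F(T)=1-\sum_{S\supseteq T}u_F(S)$ for $T\ne\emptyset$. It equals 1 if $i\in T\subseteq\{i\}\cup pa_F(i)$ for some $i$, and 0 otherwise. In the first case we call $T$ *characteristic*. Counting free entries gives

$$\dim F=\sum_{T\neq\emptyset}c_F(T)\,w(T),\qquad w(T)=\prod_{i\in T}(|\mathsf X_i|-1)\geq 1.\tag{2}$$

### 2.3. Tuned distributions

Fix constants $\Delta$ and $q$. We call $P$ *$r$-tuned* if it is fitted by a graph $G$ in which each node has at most $\Delta$ adjacent nodes and, after at most $r$ tables are left out, the free entries of the remaining tables are algebraically independent over $\mathbb Q$.

If the tables are drawn from any joint density, then almost surely all their free entries are algebraically independent. So whatever the adversary of the Introduction does, the result is $r$-tuned.

An *oracle* for $P$ answers in unit time whether a given statement $A\perp\!\!\!\perp B\mid C$ holds. Constants hidden in $O(\cdot)$ may depend on $\Delta$ and $q$.

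## 3. Some graphical concepts

### 3.1. Patterns

In an undirected graph, write $a\sim b$ for adjacency. A triple $(a,c,b)$ of distinct nodes is *unshielded* if $a\sim c\sim b$ and $a\not\sim b$. A *pattern* is an undirected graph in which every unshielded triple, taken up to reversal, is labeled a *collider* or a *non-collider*. Both words will always imply that the triple is unshielded.

The pattern of an acyclic directed graph consists of its underlying graph, with the immoralities $a\to c\leftarrow b$ as colliders. Graphs are equivalent iff they have the same pattern [24].

A *free path* is an induced path that has at least one edge and no collider. A *hole* is an induced cycle of length at least four.

### 3.2. Obstructions

One can test efficiently whether a pattern belongs to an acyclic directed graph [4]. We need a short explanation when it does not.

An *anchor* $(c,z;y_0,\dots,y_j)$, $j\ge1$, consists of two nodes and a walk such that

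- all consecutive triples of the walk are non-colliders, and $(y_0,y_1,z)$ is a collider;
- $c$ is adjacent to $y_1,\dots,y_j$;
- either $c=z$, or $(y_0,c,z)$ is a non-collider.

The arrow $c\to y_j$ is then called *anchored*. Both arrows of a collider are anchored. The nodes of an anchor are within distance two of $c$. Any acyclic directed graph that induces the given pattern on these nodes contains $c\to y_j$, because it contains $c\to y_1\to\dots\to y_j$.

A *certificate* for an arrow $x_{\ell-1}\to x_\ell$ is a free path $x_0,\dots,x_\ell$ with $x_0\to x_1$ anchored.

**Lemma 1.** *Given a pattern $\Pi$, one can find in polynomial time one of the following:*

*(i) a hole without colliders;*

*(ii) a directed cycle of length 2, 3 or 4, with a certificate for each of its arrows;*

*(iii) an acyclic directed graph whose pattern is $\Pi$.*

**Proof.** Find the anchored arrows by a search over ordered edges for each $(c,z,y_0,y_1)$. Close this set of arrows under the rule

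(R) if $a\to b$ and $(a,b,c)$ is a non-collider, then $b\to c$.

Certificates can be maintained during this process. Let $x_0,\dots,x_\ell$ be a certificate and $(x_{\ell-1},x_\ell,c)$ a non-collider. If $c$ is adjacent to no earlier $x_i$, append it. Otherwise the largest such $i\le\ell-2$ gives a hole $x_i,\dots,x_\ell,c$. A collider at $c$ makes $x_\ell\to c$ anchored. A collider at $x_i$ gives outcome (ii), with a cycle of length two. If there is neither, we have outcome (i).

So assume that all arrows in the closure have certificates and form no cycle of length at most four. Note that the closure contains the arrows $y_{k-1}\to y_k$ of every anchor. We prove four properties.

(A) *If $u\to c\to a\to b$, the triple $(u,c,a)$ is a non-collider and $c\sim b$, then $c\to b$.*

There is no 3-cycle, so $u\ne b$. If $u\not\sim b$, then $(u,c,b)$ is a non-collider for the same reason, and (R) applies. If $u\sim b$, then $(u,b,a)$ is a collider, since otherwise (R) closes a 4-cycle. Hence $(c,a;u,b)$ is an anchor.

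(B) *If $(c,z;y_0,\dots,y_j)$ is an anchor and $b$ is adjacent to $c$ and $y_j$, then either $c\to b$, or $b\to y_i$ for some $i\ge1$ such that $b$ is adjacent to all of $y_i,\dots,y_j$.*

Take the least $i\geq 0$ such that $b$ is adjacent to all of $y_i,\dots,y_j$. Suppose $i\ge1$. If $b=y_{i-1}$, then $b\to y_i$. Otherwise $(y_{i-1},y_i,b)$ is either a collider, giving $b\to y_i$, or a non-collider, giving the anchor $(c,z;y_0,\dots,y_i,b)$.

Suppose $i=0$; then $b\neq z$. If $b\sim z$, the triple $(y_0,b,z)$ gives the anchor $(c,z;y_0,b)$ if it is a collider, and the anchor $(b,z;y_0,y_1)$ if not. If $b\not\sim z$, then $c\ne z$. The triple $(z,y_1,b)$ then gives $b\to y_1$ if it is a collider, and the anchor $(c,y_0;z,y_1,b)$ if not.

(C) *If $c\to a\to b$ and $c\sim b$, then $c\to b$.*

If $c\to a$ was obtained by (R), use (A). Otherwise apply (B) with $y_j=a$. Its second alternative is impossible: starting from $y_j\to b$, repeated use of (A) gives $y_{j-1}\to b,\dots,y_i\to b$, and hence a 2-cycle.

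(D) *If $a\to b$ and $c$ is adjacent to $a$ and $b$, then $a\to c$ or $c\to b$.*

Use induction on the derivation of $a\to b$. For an anchored arrow, apply (B) and then (C) repeatedly. Otherwise $a\to b$ comes from an arrow $u\to a$ with $(u,a,b)$ a non-collider. If $c\to a$, use (C). If not, and $c\not\sim u$, then $(u,a,c)$ is a non-collider and $a\to c$. In the remaining case $c\sim u$, and induction gives $u\to c$. Then $(u,c,b)$ is either a non-collider, giving $c\to b$, or a collider, giving the anchor $(a,b;u,c)$.

Leave all other edges undirected. Suppose some cycle contains an arrow and traverses no arrow backwards. A shortest such cycle has no chord, and by (D) it is not a triangle. It is therefore a hole without colliders.

If there is no such cycle, we have a chain graph. A non-chordal undirected component again contains a hole without colliders. If all components are chordal, orient each of them acyclically and without immoralities [12]. The result is acyclic, and by (R) its immoralities are exactly the colliders of $\Pi$. □

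## 4. Main result

**Theorem 2.** *Let $\Delta$ and $q$ be fixed. There is a deterministic algorithm which, given the sample spaces, a number $r$ and an oracle for a strictly positive $r$-tuned distribution $P$, outputs one graph from every equivalence class of optimal graphs for $P$. It runs in time $2^{O(r)}n^{O(1)}$.*

The algorithm is described in Section 5, and the supporting proofs are in Appendices A and B. It knows neither $G$ nor the tuned tables.

**Corollary 3.** *Let $P$ and $r$ be as in Theorem 2, and let $D$ be a random database from $P$. With probability tending to one as the length of $D$ grows, a global maximizer of BIC over all BN structures is found by reading $2^{O(r)}n^{O(1)}$ components of $t_D$ and performing that many further operations.*

**Proof.** Accept $A\perp\!\!\!\perp B\mid C$ iff
$$t_D(A\cup B\cup C)+t_D(C)-t_D(A\cup C)-t_D(B\cup C)<0.$$
This compares BIC for a complete graph with BIC for the graph expressing just that statement. By consistency, with probability tending to one all answers are correct and all maximizers are optimal. Return the best graph on the list from Theorem 2. □

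**Example 1.** For $a,b,c\in\{-1,1\}$ and $0<\varepsilon<1$, the density $(1+\varepsilon abc)/8$ is a noisy version of the parity example in [23]. Its optimal structures are the three immoralities. A product of $k$ copies is $3k$-tuned and has $3^k$ optimal structures. So the list in Theorem 2 can be exponentially long in $r$.

Finding even one optimal graph is that hard. The *exponential time hypothesis* says that, for some $\gamma>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\gamma m})$.

**Theorem 4.** *Let $\Delta\ge8$ and $q\ge3$. Under the exponential time hypothesis, no deterministic algorithm with the input of Theorem 2 always finds an optimal graph in time $2^{o(r)}n^{O(1)}$.*

The proof is given in Appendix C.

## 5. The search procedure

Let $P$ be $r$-tuned and put $s=(r+1)q^{\Delta+1}$. The degrees in $U$ are at most $\Delta^2$. For $A\subseteq N$, let $B_t(A)$ be the set of nodes at distance at most $t$ from $A$ in $U$.

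Let $\tau$ be the transcendence degree over $\mathbb Q$ of the field generated by the values of $p$. The tables of any fitting graph generate this same field, so $\dim G\le\tau+s$. A minimal fitting graph $F$ is *admissible* if $\dim F\le\tau+s$. Every minimal fitting graph with dimension at most $\dim G$ is admissible; in particular, every optimal graph is. We fix a topological order for each admissible graph.

### 5.1. Defects

A *witness* for a pattern is a pair $(\pi,C)$, where $\pi$ is a path with ends $a,b$, the statement $a\perp\!\!\!\perp b\mid C$ holds, and either

- $\pi$ is a free path disjoint from $C$, or
- $\pi=(a,c,b)$ is a collider and $c\in C$.

Its *nodes* are those in $\pi$ or $C$, and its *core* is $\{a,b\}\cup C$. Witnesses are compared first by the length of $\pi$ and then by $|C|$.

A witness *agrees with* $F$ if, in the first case, the neighbor on $\pi$ of the later end is a parent of that end in $F$, or, in the second case, $\pi$ is an immorality of $F$. Every witness for the pattern of $F$ agrees with $F$.

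A node is *special* for $F$ if the free entries of its table are algebraically dependent over the field generated by the tables of its predecessors.

**Lemma 5.** *An admissible graph $F$ has at most $s$ special nodes. Let $(\pi,C)$ be a witness for any pattern. If it agrees with $F$ and the last node of its core is not special, then that pattern has a smaller witness $(\pi',C')$, with $\pi'$ a subpath of $\pi$ and $C'\subseteq C$.*

An arrow is *long* if its ends are not adjacent in $U$. Let $\mathcal C$ consist of all subsets of the sets $B_1(T)$, where $T$ is connected in $U$ and $|T|\le s+1$.

**Lemma 6.** *Let $F$ be admissible.*

*(a) At most $s$ characteristic sets of $F$ are not cliques of $U$. In particular, $F$ has at most $s$ long arrows.*

*(b) The ends of each long arrow have a common child. Fix one and call it the pivot of that arrow. The ends are joined by a walk in $U$ that passes through this pivot and whose inner nodes are all pivots.*

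*(c) Every parent set of $F$ belongs to $\mathcal C$.*

A witness is *small* if $C\in\mathcal C$ and $\pi$ is a path in $U$ with at most $8s(\Delta^2+1)^3$ nodes. Since $U$ has bounded degree, the small witnesses for a pattern can be listed in time $2^{O(s)}n^{O(1)}$.

A *cover* of $F$ is a set of nodes that contains the ends and pivots of all long arrows and meets every small witness for the pattern of $F$. Let $Z_F$ consist of these ends and pivots together with the special nodes. By Lemmas 5 and 6, $Z_F$ is a cover and $|Z_F|\le4s$.

Define the *local pattern* $\Pi_0$ as follows. For each pair $a,b$, look for a set $S_{ab}$ with $a\perp\!\!\!\perp b\mid S_{ab}$ that consists only of $U$-neighbors of $a$, or only of $U$-neighbors of $b$. Join $a$ and $b$ if there is none. An unshielded triple $(a,c,b)$ is a collider iff $c\notin S_{ab}$. All edges of $\Pi_0$ are edges of $U$.

**Lemma 7.** *If $Z$ is a cover of an admissible graph $F$, then $F$ and $\Pi_0$ induce the same pattern on $N\setminus B_1(Z)$.*

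### 5.2. A search with advice

Imagine an adviser who knows an admissible graph $F$ and a set $Z\supseteq Z_F$ with $|Z|\le8s$. We may ask whether a node belongs to $Z$. We may also ask for the *status* of a pair in $F$: no arrow, or the direction of the arrow. No question is repeated. The procedure maintains a set $Z'\subseteq Z$.

1. Ask which nodes of $B_7(Z')$ belong to $Z$, and add them to $Z'$. Repeat until nothing changes, and put $Y=B_3(Z')$. Ask for the status of each edge of $U$ inside $Y$. Then repeatedly ask for the status of each pair in $Y$ known to have a common child in $Y$.
2. Form a pattern $\Pi$. Pairs inside $Y$ are adjacent iff an arrow between them was reported; other pairs are as in $\Pi_0$. Unshielded triples inside $Y$ are labeled by the reported arrows. Any other unshielded triple $(a,c,b)$ is a collider iff $S_{ab}$ exists and does not contain $c$.
3. *(Optional.)* If $\Pi$ has a small witness that avoids $Z'$ and has $|C|\le\Delta$, mark the core of a smallest one and go to Step 6.
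4. Apply Lemma 1 to $\Pi$. In case (i), mark one node of the hole. In case (ii), mark the nodes of the cycle and the first nodes of the certificates. In either case go to Step 6.
5. In case (iii) we have a graph $K$. If $K$ fits $P$, output it and stop. Otherwise mark the last node, in a topological order of $K$, that is not independent of its other predecessors given its parents.
6. Ask which nodes at $U$-distance at most 4 from a marked node belong to $Z$. Add them to $Z'$, clear the marks and return to Step 1.

**Proposition 8.** *Suppose the answers are true and one of the following holds:*

*(I) all parent sets of $F$ have at most $\Delta$ elements, $Z'$ is initially empty, and Step 3 is used;*

*(II) $Z'$ is initially a cover of some admissible graph, and Step 3 is omitted.*

*Then every execution of Step 6 enlarges $Z'$, the procedure asks $O(s)$ questions, and it outputs a fitting graph $K$ with $c_K\le c_F$.*

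### 5.3. Removing the adviser

**Proof of Theorem 2.** Compute $U$ and $\Pi_0$. To dispense with the adviser, try all $2^{O(s)}$ sequences of answers. Abort a run if it exceeds the bound on the number of questions or if Step 6 adds nothing. Each run takes time $2^{O(s)}n^{O(1)}$, and every output fits $P$, even after false answers.

First do this in mode (I). One sequence of answers is true for a minimal fitting subgraph $F$ of $G$, with $Z=Z_F$. By (2), an output of least dimension has dimension at most $\dim G$. Delete arrows from it until it is minimal. We now know an admissible graph $H$.

Next compute a cover $Z^*$ of $H$. Start with the ends and pivots of its long arrows. While some small witness for the pattern of $H$ avoids $Z^*$, add the last core node of a smallest such witness. By Lemma 5 that node is special for $H$. Hence $|Z^*|\le4s$ at the end.

Finally, try all answers in mode (II), starting from $Z'=Z^*$. For each optimal $F$, one sequence is true for $F$ and $Z=Z_F\cup Z^*$. Its output $K$ fits $P$ and satisfies $c_K\le c_F$. By (2) and optimality, $c_K=c_F$, so $K$ is equivalent to $F$. Keep the outputs of least dimension, one for each pattern. □

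## 6. GES failure

In [23], GES errs on three variables. The next example shows that a single tuned table can spoil its output throughout a large network.

**Example 2.** Let the variables $x_0,\dots,x_m,z_1,\dots,z_m,a,b$ take values $\pm1$. Let $G$ have the arrows $x_{i-1}\to x_i\leftarrow z_i$ for $1\le i\le m$, together with $x_m\to a$, $x_m\to b$ and $a\to b$. Start from

$$p\propto\big(1+\varepsilon_{m+1}x_m(a+b)\big)\prod_{i=1}^m\big(1+\varepsilon_ix_i(x_{i-1}+z_i)\big),\qquad 1\gg\varepsilon_{m+1}\gg\dots\gg\varepsilon_1>0 .$$

Perturb all tables slightly at random. Then shift the table of $b$ by a function of $a$ so as to restore $a\perp\!\!\!\perp b$. The result is 1-tuned. Each strict inequality below holds before the perturbation and therefore survives it.

In the large-sample limit, the forward phase of GES inserts an arrow $u\to v$ of largest positive gain $I(u;v\mid pa(v))$ into a graph of the current class. Here $I$ denotes mutual information. By the choice of the $\varepsilon_i$, the triples in the factors of $p$ are processed one by one, in decreasing order of $\varepsilon_i$.

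GES first joins $x_m$ to, say, $a$. The largest gain is then $I(b;x_m\mid a)=I(b;x_m)+I(a;b\mid x_m)$, which creates $a\to x_m\leftarrow b$.

Suppose that the current class fits the marginal on the set $W$ of processed variables. Suppose also that, throughout the class, $x_i\in W$ has a parent $v^*$ from the preceding triple. Write $\{y,z\}=\{x_{i-1},z_i\}$. Both $y$ and $z$ depend on $v^*$, and they are independent of the rest of $W$ given $x_i$.

An arrow between $y$ and $v\in W$ has gain
$$I(y;\{v\}\cup C)-I(y;C)\le I(y;x_i),$$
where $C$ is the current parent set of its head. By positivity, equality requires $x_i\in\{v\}\cup C$ and $y\perp\!\!\!\perp C$. This singles out $x_i\to y$. Since $y\perp\!\!\!\perp z$, GES inserts, say, $x_i\to y$. It next inserts $x_i\to z$, whose gain is of order $\varepsilon_i^2$; the only new competitor, $I(y;z\mid x_i)$, is of order $\varepsilon_i^4$. That competitor is then the only positive gain among these variables, and $y$ is joined to $z$. The inductive hypothesis now holds for $i-1$.

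The final graph fits $P$ and is minimal throughout its class, so the backward phase deletes nothing. It has $m$ adjacencies that $G$ lacks, and its dimension is $\dim G+m-1$. Thus GES misses the optimum by at least $(n-5)/2$ parameters. The algorithm of Theorem 2 finds the optimum in polynomial time.

## 7. Conclusions

For strictly positive networks with bounded degrees and sample spaces, the vertex of the standard imset polytope sought in [23] can be found, in the large-sample limit, at a cost exponential only in the number of tuned tables. Under the exponential time hypothesis that cost is unavoidable.

The constants in our exponent are large, and we make no claim of practical efficiency. The algorithm needs an upper bound on $r$, and some of its queries involve many variables. Three questions remain open here.

(1) Is there a version with polynomial sample length when the untuned tables are random? It would have to handle near-cancellations as well as exact ones.

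(2) Does Theorem 2 hold if only the sizes of the parent sets of $G$ are bounded?

(3) Can strict positivity be dropped, so that the tuned tables may be deterministic?

## Appendix A. The proofs of Lemmas 5–7

**Proof of Lemma 5.** Adjoin the tables to $\mathbb Q$ in the order $\prec$. Transcendence degrees add up, and each special node loses at least one against its number of free entries. So there are at most $\dim F-\tau\le s$ special nodes.

Let the last core node $v$ be non-special. The statement $a\perp\!\!\!\perp b\mid C$ is a system of polynomial equations in the free entries of $\theta_v$. Their coefficients lie in the field generated by the tables of the predecessors of $v$. Hence the equations hold identically. The statement therefore survives if we replace $\theta_v$ by any table, including one with zeros.

Suppose $v\in C$. If $v$ is the middle node of the collider $\pi$, put $x_v=1$ when exactly one of $x_a,x_b$ is 0, and $x_v=0$ otherwise. Given $x_v=1$ and the rest of $C$, the support of $(x_a,x_b)$ is not a product set, a contradiction. So $v$ is not on $\pi$. Taking $\theta_v$ uniform gives $a\perp\!\!\!\perp b\mid C\setminus\{v\}$, a smaller witness.

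Suppose $v$ is an end, say $b$. Then $\pi$ is not a collider, because its middle node would be later than $b$. Let $u\in pa_F(b)$ be the neighbor of $b$ on $\pi$. Let $x_b$ be the indicator of $x_u=t$, for each value $t$ in turn. If $u=a$, this contradicts positivity. Otherwise it gives $a\perp\!\!\!\perp u\mid C$, a witness with a shorter path. □

**Proof of Lemma 6.** For a positive function $f$ on the joint sample space, a non-empty $S\subseteq N$ and a configuration $x_S$ without zeros, put

$$\Phi_Sf(x_S)=\prod_{T\subseteq S}f(x_T,0_{N\setminus T})^{(-1)^{|S\setminus T|}} .$$

There are $w(S)$ such numbers. The map $\Phi_S$ is multiplicative, and $\Phi_Sf=1$ if $f$ does not depend on some variable in $S$. Consequently $\Phi_Sp=1$ unless $S$ is a clique of $U$.

By Möbius inversion, the ratio $\theta_v(x_v\mid x_{pa(v)})/\theta_v(0\mid x_{pa(v)})$ is a product of numbers $\Phi_S\theta_v$ with $v\in S\subseteq\{v\}\cup pa_F(v)$. So $\theta_v$ is a rational function of these numbers. For such $S$,

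$$\Phi_Sp=\Phi_S\theta_v\cdot\prod_{t:\,S\subseteq pa_F(t)}\Phi_S\theta_t.\tag{A.1}$$

(a) Working backwards along $\prec$, (A.1) expresses all tables rationally through the numbers $\Phi_Sp$ with $S$ characteristic. Hence $\tau$ is at most the total weight of the characteristic cliques. Compare this with (2) and $\dim F\le\tau+s$.

(b) Let $u\to v$ be long. By minimality, $\theta_v$ depends on $x_u$. So $\Phi_S\theta_v\not\equiv1$ for some $S$ containing $u$ and $v$. Since $\Phi_Sp=1$, the product in (A.1) is non-empty, which gives a common child.

If $t$ is the pivot, the arrows $u\to t$ and $v\to t$ have a later head than $u\to v$. Each is an edge of $U$ or is long. Backward induction on the head gives the walk.

(c) Let $T$ consist of $v$ and the inner nodes of the walks for the long arrows into $v$. Then $T$ is connected in $U$, $|T|\le s+1$ and $pa_F(v)\subseteq B_1(T)$. □

**Proof of Lemma 7.** Let $a,b\notin B_1(Z)$. No long arrow meets these nodes. If they are non-adjacent in $F$, then (1) shows that $S_{ab}$ exists. If they are adjacent in $F$ and $S_{ab}$ exists, then the edge $ab$ with $S_{ab}$ is a small witness avoiding $Z$, which is impossible. Likewise, an unshielded triple $(a,c,b)$ outside $B_1(Z)$ with different labels in $F$ and $\Pi_0$ would form such a witness with $S_{ab}$. □

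## Appendix B. The proof of Proposition 8

Consider one round, after Step 1. Put $Z''=Z\setminus Z'$ and $M_t=B_t(Z'')$. The distance between $Z'$ and $Z''$ in $U$ exceeds 7. We show that the round either outputs a graph as required or marks a node of $M_4$. In the latter case Step 6 enlarges $Z'$.

### B.1. Where $\Pi$ differs from $F$

By Lemma 6(b), the ends and the pivot of a long arrow lie all in $Z'$ or all in $Z''$. Backward induction on the head now shows that Step 1 discovers every long arrow inside $Y$. So $\Pi$ and $F$ induce the same pattern on $Y$. Every edge of $\Pi$ is an edge of $U$ or an edge of $F$ inside $Y$. We obtain:

(N) For $t\le7$, the neighbors in $F$ or $\Pi$ of a node of $M_t$ lie in $M_{t+1}$. The same holds for the sets $B_t(Z')$.

Take a pair adjacent in $F$ or $\Pi$, or a triple forming a path in both, and suppose it avoids $M_1$. If it meets $B_1(Z')$, then it lies in $Y$ by (N). Otherwise it avoids $B_1(Z)$, and Lemma 7 applies. Therefore:

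(E) $\Pi$ and $F$ induce the same pattern on $N\setminus M_1$. In particular, a pair adjacent in only one of them lies in $M_2$.

Call a witness $(\pi,C)$ for $\Pi$ *parental* if $\pi\subseteq M_3$ and $C$ is the parent set in $F$ of the later end of $\pi$. Its nodes lie in $M_4$, which is disjoint from $Y$. It is small by Lemma 6(c) and the bound $|M_3|\le 8s(\Delta^2+1)^3$.

**Lemma 9.** *Suppose no parental witness has a path with at most two edges.*

*(a) Every edge of $\Pi$ is an edge of $F$. Triples unshielded in both have the same label.*

*(b) Let $\pi$ be a free path of $\Pi$, no subpath of which belongs to a parental witness. One can delete inner nodes of $\pi$, all lying in $M_3$, to obtain a path in $F$ on which no inner node is later than both of its neighbors.*

*(c) If there is no parental witness at all, every hole of $\Pi$ without colliders lies in $M_3$.*

**Proof.** (a) An offending pair or triple lies in $M_3$ by (E) and (N). For a triple unshielded in $F$, the middle node is a parent of the later end iff the triple is a non-collider of $F$. So in either case (1) gives a parental witness.

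(b) Call an inner node a *peak* if it is later than both of its current neighbors. Repeatedly delete a peak whose current neighbors are adjacent in $F$. Consecutive remaining nodes stay adjacent in $F$, and all nodes deleted between them are later than both.

Since $\pi$ is induced in $\Pi$, each deletion uses an edge of $F$ that is missing from $\Pi$. By (E), the ends of this edge lie in $M_2$. By (N), the deleted node lies in $M_3$.

Suppose a peak $c$ remains, with current neighbors $u,v$ non-adjacent in $F$. Then $u\to c\leftarrow v$ is an immorality of $F$. By (a), these three nodes are not consecutive on $\pi$. So one of the edges $uc$, $cv$ is missing from $\Pi$, and $c\in M_2$. The whole subpath from $u$ to $v$ then lies in $M_3$. Its inner nodes are later than $u$ and $v$, so they are parents of neither. By (1), this subpath belongs to a parental witness, a contradiction.

(c) Perform the same deletions cyclically while at least four nodes remain. The last remaining node is always a peak, and the argument in (b) shows that it can be deleted. At the end three mutually adjacent nodes of $F$ remain, two of them in $M_2$. Thus all nodes of the hole lie in $M_3$. □

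### B.2. Step 3

In mode (I), every parental witness is among those sought in Step 3. Suppose this step selects $(\pi,C)$, and that its core avoids $M_4$. Then the core avoids $Z$, so it contains no special node. We claim that the witness agrees with $F$.

If $\pi$ has at most two edges, it avoids $M_1$, and the claim follows from (E). Otherwise, by the minimal choice, no parental witness has a shorter path. Moreover $\pi\not\subseteq M_3$. So Lemma 9(b) applies. By (N), the neighbors on $\pi$ of its ends lie outside $M_3$ and are not deleted. On a path without peaks, the neighbor of the later end precedes that end. This proves the claim.

Lemma 5 now gives a smaller witness of the kind sought, a contradiction. Thus Step 3 marks a node of $M_4$. If it finds nothing, there is no parental witness.

In mode (II), let the initial set $Z^*\subseteq Z'$ be a cover of an admissible graph $H$. A parental witness would avoid $Y\supseteq B_1(Z^*)$. On its path, $\Pi$ would coincide with $\Pi_0$, and hence with the pattern of $H$ by Lemma 7. It would thus be a small witness for that pattern avoiding $Z^*$, which is impossible.

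In both modes, therefore, there is no parental witness when Step 4 is reached.

### B.3. Step 4

In case (i), the marked node lies in $M_3$ by Lemma 9(c).

In case (ii), suppose no marked node lies in $M_4$. Let $x_0,\dots,x_\ell$ be one of the certificates. By (N), an anchor for $x_0\to x_1$ avoids $M_2$. So by (E), $F$ contains $x_0\to x_1$.

The nodes $x_0,x_1,x_{\ell-1},x_\ell$ lie outside $M_3$ and survive the deletions of Lemma 9(b). The resulting path starts by increasing in $\prec$ and has no peak, so it increases throughout. Hence $F$ contains $x_{\ell-1}\to x_\ell$. This applies to every arrow of the cycle and contradicts the acyclicity of $F$.

### B.4. Step 5

We first show $c_K\le c_F$. Let $v\in T\subseteq\{v\}\cup pa_K(v)$, and let $t$ be the last node of $T$ in the order of $F$. It suffices to show that $t$ is adjacent in $F$ to all other nodes of $T$. By Lemma 9(a), $v$ has this property, so assume $t\neq v$.

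If some $u\in T\setminus\{v,t\}$ were non-adjacent to $t$ in $F$, then $(u,v,t)$ would be unshielded in both $\Pi$ and $F$. It would be a collider of $\Pi$, although $v\to t$ in $F$. This contradicts Lemma 9(a). So any output has the required form.

Now suppose $K$ does not fit $P$, and let $x$ be the marked node. With $pre(v)$ denoting the predecessors of $v$ in the chosen order of $K$,

$$\sum_{S\subseteq N}u_K(S)\ln p_S=\sum_{v\in N}\ln\frac{p(v\mid pre(v))}{p(v\mid pa_K(v))}.$$

On the right, the terms after $x$ vanish and the terms before $x$ do not involve the variable $x$. The term for $x$ does depend on it, because two different probability distributions cannot have a constant ratio. On the other hand, $\sum_Su_F(S)\ln p_S=0$, since $F$ fits $P$. Hence $u_K(S)\ne u_F(S)$ for some $S\ni x$.

For an inclusion-maximal such $S$ we have $c_K(S)\ne c_F(S)$, and thus $c_F(S)=1$. The subgraphs induced by $K$ and $F$ on $S$ are not equivalent, so $S$ meets $M_1$ by (E). Any two nodes of $S$ are within distance two in $F$. Therefore $x\in M_3$ by (N).

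### B.5. The number of questions

There are at most $8s+1$ rounds. Each marks at most $\max\{8,\Delta+2\}$ nodes, so Step 6 asks $O(s)$ questions in total.

Step 1 asks about nodes of $B_7(Z)$, edges of $U$ inside $B_3(Z)$, and pairs with a common child in $B_3(Z)$. The first two kinds number $O(s)$. A pair of the third kind forms a characteristic set with its common child. This set is either one of the $O(s)$ triangles of $U$ inside $B_3(Z)$, or one of the at most $s$ exceptions in Lemma 6(a). □

## Appendix C. The proof of Theorem 4

Under the hypothesis, minimum vertex cover in graphs with $m$ nodes and degrees at most three cannot be solved in time $2^{o(m)}$ [9,25]. Karp's reduction [11] replaces each node $v$ by an arrow $v^-\to v^+$, and each edge $uv$ by the arrows $u^+\to v^-$ and $v^+\to u^-$. In the resulting loopless digraph $(V,E)$, let $\varphi$ be the least number of backward arrows over all orders of $V$. It equals the least size of a vertex cover.

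Construct an acyclic directed graph $L$ as follows. For $v\in V$ take the arrow $g_v\to v$. For $e=(v,v')\in E$ take

$$v\to a_e\leftarrow h_e\to f_e\leftarrow y_e,\qquad f_e\to v'.$$

The variables $g_v$ and $a_e$ are ternary, and all others are binary. By [15], there is a strictly positive distribution faithful to $L$. Let $P$ be its marginal on all variables except the $h_e$. Then $n=O(m)$, and the oracle for $P$ can be simulated in polynomial time by d-separation in $L$.

Call the following sets *basic*:

- all singletons;
- the sets $T$ with $v\in T\subseteq\{v\}\cup pa_L(v)$, for $v\in V$;
- the intervals of the sequences $(v,a_e,f_e,y_e)$, for $e=(v,v')\in E$.

Any two nodes of a basic set $T$ are joined in $L$ by a path whose observed inner nodes are colliders belonging to $T$. They are therefore dependent given any observed set that contains the rest of $T$ and neither of them. In any fitting graph $F$, the last node of $T$ consequently has all the others as parents. So $T$ is characteristic. Let $w_0$ be the total weight of the basic sets.

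Charge to $e=(v,v')$ the weights of the non-basic characteristic subsets of $\{v,a_e,f_e,y_e\}$. Also charge to it the weight of $\{g_{v'},f_e\}$ if that set is characteristic. No set is charged twice.

According as the last of the four nodes is $f_e$, $a_e$, $v$ or $y_e$, the first part of the charge is at least 2, 4, 5 or 6. If $v'\prec f_e$, the last node of the basic set $\{g_{v'},f_e,v'\}$ is not $v'$, and the second part equals 2. So the charge is always at least 2, and it is at least 4 unless $v\prec f_e\prec v'$. By (2),

$$\dim F\ge w_0+2|E|+2\varphi .$$

Conversely, order $V$ with exactly $\varphi$ backward arrows. Keep all arrows $g_v\to v$ and $f_e\to v'$.

- For a forward arrow $e$, put $pa(a_e)=\{v\}$ and $pa(f_e)=\{v,a_e,y_e\}$.
- For a backward arrow $e$, put $pa(f_e)=\{y_e\}$ and $pa(a_e)=\{v,f_e,y_e\}$.

This graph is acyclic. It fits $P$, because the kernel $\sum_{h_e}p(h_e)\,p(a_e\mid v,h_e)\,p(f_e\mid y_e,h_e)$ factorizes in both ways. Its dimension is exactly $w_0+2|E|+2\varphi$, and its degrees are at most 8.

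Thus $P$ is $n$-tuned, and the dimension of an optimal graph determines $\varphi$. An algorithm running in time $2^{o(r)}n^{O(1)}$, used with $r=n$, would solve the vertex cover instance in time $2^{o(m)}$. □
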